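\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arccosh}{arccosh}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{When a LASSO-Penalized BIC Turns Factors into Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LASSO-penalized versions of the Bayesian information criterion (BIC) were designed to stop mixtures of factor analyzers from losing components in high dimensions. They charge for a component mean only where it is non-zero, but for a factor on all $p$ variables. We ask whether this makes it cheaper to describe a factor as a row of clusters. For $n$ observations from a single Gaussian with sparse loadings, we find a sharp threshold at $p=\tau\log n$, with $\tau$ explicit. Below it, the maximizer of the criterion has the true numbers of components and factors. Just above it, one factor is replaced by a multiple of $\log n$ spurious components, and we determine the multiple. A further factor is lost each time $p$ passes another power of $\log n$, and losing $r$ factors produces of order $(\log n)^r$ components. This happens although the true model is a candidate and the ordinary BIC selects it. Counting only the non-zero loadings removes the spurious components.
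\end{abstract}

\section{Introduction}
In model-based clustering, each component of a fitted mixture is usually reported as a cluster. For observations $x_1,\dots,x_n\in\mathbb R^p$, the simplest of the parsimonious mixtures of factor analyzers of \citet{mm}, called CCC, has likelihood
$$\mathcal L(\vt)=\prod_{i=1}^n f_\vt(x_i),\qquad f_\vt(x)=\sum_{g=1}^G\pi_g\,\phi(x\mid\mu_g,\Sigma),\qquad \Sigma=\Lambda\Lambda'+\psi I,$$
where $\phi$ is the Gaussian density and $\Lambda$ is $p\times q$. Both $G$ and $q$ must be selected.

The BIC charges $(p+1)\log n$ for each component, which is often too much when $p$ is large. \citet{ps} therefore shrink the means and count only those entries that remain non-zero. \citet{bm12,bm14} developed this idea for mixtures of factor analyzers. Their adaptive LASSO-penalized BIC is
\begin{equation}\label{crit}
\text{ALPBIC}(\vt)=2\log\mathcal L(\vt)-\tilde\rho(\vt)\log n-R_n(\vt),
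\end{equation}
where $\tilde\rho$ counts the non-zero parameters and
\begin{equation}\label{R}
R_n(\vt)=\frac{2n\lambda_n}{G}\sum_{g,j:\,\mu_{gj}\ne0}w_{gj}\Big[|\mu_{gj}|+\frac{(I(\mu_g)^{-1})_{jj}}{|\mu_{gj}|}-\sign(\mu_{gj})\Big].
\end{equation}
Here $\lambda_n$ is a tuning parameter, the $w_{gj}$ are weights, and $I(\mu_g)$ is the unit information. Unit weights give their earlier LPBIC, and $R_n=0$ gives the criterion of Pan and Shen. The asymptotic theory in \citet{bm14} concerns local maximizers of \eqref{crit}, with $G$ known or estimated separately.

In these procedures the loadings are not shrunk, so all of them are counted. Dependence among a few variables can then be bought at two prices: about $p$ parameters for a factor, or a few parameters per component for a row of components along the direction of that factor. No finite row is exactly right, but it need only be right to the accuracy that $n$ observations can detect. Which description does the criterion choose, and how many clusters does it then report?

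It is known that latent classes and continuous factors can be hard to tell apart \citep{ln}, and \citet{pap} saw in simulations that fitting too few factors inflates $G$. \citet{ccb} proved that the posterior number of components diverges when the component family is misspecified. For correctly specified models, the theory gives consistent estimates of $G$ \citep{ker,gvh,gn} and, with one component, of $q$ \citep{nh,dmw}. There are also polylogarithmic upper bounds on the number of components of the nonparametric maximum likelihood estimator with known covariance \citep{pw,hsw}. These theorems do not cover a competition between $G$ and $q$. We know of no earlier result that locates the dimension at which a criterion abandons a correct factor model for a mixture, or that counts the resulting components.

We give both the dimension and the count. One ingredient is the approximation of a Gaussian by finite mixtures. \citet{wv} used Gauss quadrature for this, and \citet{mwy} found the error exponent up to constant factors, using the low rank of moment matrices. We build on both ideas. A sharp threshold needs more: the exact exponent, with $\Sigma$ free, and with cost measured by non-zero coordinates. The other ingredient is a uniform likelihood ratio bound. The usual global entropy argument loses a multiple of $\log n$ per parameter, which is as large as the penalty. We reduce this to a multiple of $\log(p\log n)$, with the covariance unknown and up to $n$ components.

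\section{Methodology}
Let $\|\cdot\|_0$ count non-zero entries, and put $k=\sum_g\|\mu_g\|_0$ and $N=G-1+k$. Then
$$\tilde\rho=N+pq-q(q-1)/2+1 .$$
We treat \eqref{crit} as a function of $\vt=(G,q,\pi,\mu,\Lambda,\psi)$ and maximize it globally. Precisely, $\hat\vt$ denotes any parameter at which the criterion is within $1$ of its supremum, and $\hat G,\hat q,\hat N$ are the corresponding values of $G,q,N$.

The data will have no clusters. They are drawn from
$$f_0=\Nor(0,\Sigma_0),\qquad \Sigma_0=\Lambda_0\Lambda_0'+I,$$
where $\Lambda_0$ has $q_0$ columns. For a unit vector $u\in\mathbb R^{q_0}$ and $b=\Lambda_0u$, the matrix $\Sigma_0-bb'$ needs only $q_0-1$ factors. The missing factor can be imitated by components with means on the line through $b$, each costing $\|b\|_0+1$ parameters. We show in Appendix~\ref{A} that the number of components required is asymptotic to $a(u)\log n$, where
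$$a(u)=\frac{1}{2\arccosh(1/\nu(u))},\qquad \nu(u)=u'\Lambda_0'\Sigma_0^{-1}\Lambda_0u\in(0,1).$$
The cheapest such imitation therefore uses about $\tau\log n$ parameters, where
\begin{equation}\label{tau}
\tau=\min_{\|u\|=1}\big(\|\Lambda_0u\|_0+1\big)\,a(u).
\end{equation}
The minimum is attained, by lower semicontinuity. Let $\mathcal A$ be the finite set of values taken by $a(u)$ at the minimizers. Most of the work lies in showing that no other mixture is cheaper, and that fitting noise does not alter the comparison of $\tau\log n$ with $p$.

\section{Asymptotic Properties}
We make the following assumptions.
\begin{enumerate}
\item[(i)] The observations are independent with density $f_0$, and $p=p_n\to\infty$ with $p\le n$. The matrix $\Lambda_0$ has rank $q_0\ge1$, its first $s$ rows do not depend on $n$, and its other rows are zero.
\item[(ii)] The candidates are all $\vt$ with $1\le G\le n$, $0\le q\le\bar q$, $\pi_g>0$, $|\mu_{gj}|\le\log n$, $\|\Lambda\|\le M_0$ and $M_0^{-1}\le\psi\le M_0$. Here $\bar q\ge q_0$ and $M_0>\max(1,\|\Lambda_0\|)$ are fixed, and $\|\cdot\|$ is the operator norm.
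\item[(iii)] For some $\kappa'>0$, with probability tending to 1, every candidate satisfies
$$-k\,n^{-\kappa'}\le R_n(\vt)\le n^{-\kappa'}\sum_{g,j:\,\mu_{gj}\ne0}(1+\mu_{gj}^{-2}).$$
\end{enumerate}

Condition (iii) is all that we use about $R_n$, and it holds for $R_n=0$. In \eqref{R}, take $I(\mu_g)=\Sigma^{-1}$, the unit information of the component. Then (iii) holds for any non-negative weights, data-dependent or not, for which $n\lambda_n\max w_{gj}$ decays polynomially. For their preferred weight exponent $\gamma=1$, \citet{bm14} require $n\lambda_n=O(n^{-\kappa}\sqrt{\log n})$, where $p=O(n^\kappa)$ and hence $\kappa>0$. Throughout this range, (iii) holds for pilot weights capped at $n^{\kappa/2}$. It also holds for the uncapped weights $w_{gj}=1/|\mu_{gj}|$ evaluated at the candidate. In that case the summand in \eqref{R} is $1+\Sigma_{jj}\mu_{gj}^{-2}-\mu_{gj}^{-1}$, which is at least $-M_0/4$.

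\begin{theorem}
Assume (i)--(iii). There are positive constants $\kappa_0,c,C$, depending only on $\Lambda_0,\bar q,M_0$, such that each conclusion below holds with probability tending to 1.

\medskip\noindent\textbf{Part a} If $\limsup p/\log n<\tau$, then $\hat G=1$, $\hat q=q_0$ and $\hat\mu_1=0$. If $\liminf p/\log n>\tau$, then $\hat G>1$.

\medskip\noindent\textbf{Part b} Let $\liminf p/\log n>\tau$. Suppose that $p\le(\log n)^\alpha$ for some $\alpha<2$, or that $q_0=1$ and $p=n^{o(1)}$. Then
$$\hat q=q_0-1,\qquad \hat N=(\tau+o(1))\log n,\qquad \operatorname{dist}\big(\hat G/\log n,\mathcal A\big)=o(1).$$
In particular, when $q_0=1$,
$$\hat G=\frac{(1+o(1))\log n}{2\arccosh(1+\|\Lambda_0\|^{-2})}.$$

\medskip\noindent\textbf{Part c} Let $p\le n^{\kappa_0}$ and $\log p/\log\log n\to\alpha\in(1,\infty]$, with $\alpha\notin\{2,\dots,q_0\}$. Put $r=\min(\lfloor\alpha\rfloor,q_0)$. Then
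$$\hat q=q_0-r\qquad\text{and}\qquad c(\log n)^r\le\hat G\le C(\log n)^r .$$

\medskip\noindent\textbf{Part d} Let $p\le n^{\kappa_0}$. Over the same candidates, the ordinary BIC selects $G=1$ and $q=q_0$. Criterion \eqref{crit} selects $G=1$ if $\tilde\rho$ is replaced by $D=G+k+1+\|\Lambda\|_0$.
\end{theorem}

Part a locates the loss of consistency, Part b describes the first exchange of a factor for clusters, and Part c describes the later ones. The distribution of the $s$ informative variables is the same in all these regimes. The clusters are created simply by appending independent noise variables, which raise the price of a factor and leave the price of a sparse component unchanged. Part d confirms that this difference in prices is the cause. The effect does not rely on admitting $q=0$, because deleting those candidates changes nothing when $\hat q\ge1$. The theorem is proved in Appendix~\ref{C}.

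\section{Examples}
\subsection{One Factor}
Let a single factor have loading 1 on $s$ variables. Table~\ref{tab} evaluates the constants in Part b. The last two columns are leading terms of the asymptotic formulas, not simulation results. For comparison, the simulations in \citet{bm14} use $p=200$ and $n\le500$.

\begin{table}[h]
\caption{\label{tab}Threshold dimension $\tau\log n$ and number of components $a\log n$.}
\centering
\begin{tabular}{rrrcc}
\hline
$s$&$a$&$\tau$&$\tau\log500$&$a\log500$\\\hline
3&0.63&2.51&16&3.9\\
5&0.80&4.82&30&5.0\\
10&1.13&12.40&77&7.0\\\hline
\end{tabular}
\end{table}

\subsection{Two Factors}
The sparsest factor need not be the first to go. Take two factors with disjoint supports, one on 2 variables with squared norm 50 and one on 10 variables with squared norm 1. Their values in \eqref{tau} are $7.51$ and $4.18$. Any direction involving both has 12 non-zero entries and $\nu\ge1/2$, so its value exceeds $4.9$. Hence the second factor is lost at $p\approx4.18\log n$, and about $0.38\log n$ components replace it.

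\section{Summary}
A criterion that discounts zeros in the means but not in the loadings can report a growing number of clusters in Gaussian data. For sparse loadings we found the dimension at which this begins, the number of clusters that first appear, and their order as further factors are lost. Part d supports penalizing the loadings together with the means, as was done on other grounds by \citet{xps}.

Our results concern the maximizer of the criterion within the CCC family, and not the output of a particular fitting algorithm. The constant $\kappa_0$ is small and has not been optimized. For $n^{\kappa_0}<p\le n$ we prove only that $\hat G>1$. The sharp constants for the second and later exchanges remain open.

\appendix
\section{Approximation of Factors by Components}\label{A}
The positive constants $c,C$ may change from line to line. We write $H=\|\sqrt f-\sqrt{f_0}\|_2$ for the Hellinger distance between a density $f$ and the target $f_0$. It does not increase under linear maps or the addition of independent noise.

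We begin with a standardized problem on the line. Fix $\bar\nu<1$. For $0\le\nu\le\bar\nu$, put $\sigma^2=\nu/(1-\nu)$ and $Q_0=\Nor(0,\sigma^2)$. Let $f_Q$ be the density of $Q*\Nor(0,1)$. Up to the end of Lemma~\ref{lower}, the target is $f_0=f_{Q_0}\propto e^{-(1-\nu)x^2/2}$. Define
$$E_\theta(x)=e^{-(1+\nu)x^2/2+\theta x-\theta^2/4},\qquad \hat\xi(\theta)=\int\xi E_\theta,\qquad \|\xi\|_*=\sup_x|\xi(x)|e^{(1-\nu)x^2/2}.$$
Comparing exponents shows that, for any finite measure $Q$,
\begin{equation}\label{hankel}
K_Q(x,y):=\int E_\theta(x)E_\theta(y)\,dQ(\theta)=C_\nu\frac{f_Q(x+y)}{\sqrt{f_0(x+y)}}\,e^{-(1+\nu)(x-y)^2/4}.
\end{equation}
Here $C_\nu$, and $C_\nu'$ below, lie between positive constants depending only on $\bar\nu$.

For $\nu>0$, set
$$\omega=\sqrt{1-\nu^2},\qquad \beta=\frac{\nu}{1+\omega}=e^{-\arccosh(1/\nu)},\qquad \varsigma^2=\omega\sigma^2,\qquad W=\frac{d\Nor(0,\varsigma^2)}{dQ_0}.$$
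Let $h_l$ be the orthonormal Hermite polynomials for $Z\sim\Nor(0,1)$. The functions $\varphi_l(x)=(\omega/\pi)^{1/4}h_l(\sqrt{2\omega}\,x)e^{-\omega x^2/2}$ form an orthonormal basis of $L^2(\mathbb R)$. Complete the square in $\int\varphi_lE_\theta$, and use $1-\beta=2\omega/(1+\nu+\omega)$ and $\E h_l(\sqrt\beta\,y+\sqrt{1-\beta}\,Z)=\beta^{l/2}h_l(y)$. This gives
\begin{equation}\label{herm}
\hat\varphi_l(\theta)=C_\nu'\,\beta^{l/2}h_l(\theta/\varsigma)\sqrt{W(\theta)}.
\end{equation}
We also use Mehler's formula,
\begin{equation}\label{mehler}
\sum_l z^lh_l(y)^2=(1-z^2)^{-1/2}e^{zy^2/(1+z)},\qquad 0\le z<1.
\end{equation}
At $z=\beta$ it gives $\sum_l\beta^l\varphi_l(x)^2\le Ce^{-(1-\nu)x^2}$. By \eqref{herm} and the Cauchy--Schwarz inequality, every $\xi$ in the span of $\varphi_0,\dots,\varphi_m$ therefore satisfies
\begin{equation}\label{norms}
\|\xi\|_2^2\le C\beta^{-m}\int\hat\xi^2dQ_0,\qquad \|\xi\|_*^2\le C\beta^{-2m}\int\hat\xi^2dQ_0 .
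\end{equation}

The upper bound uses a rescaled Gauss--Hermite rule, a device also used for Gaussian kernel quadrature by \citet{kog}.

\begin{lemma}\label{upper}
Fix $\nu\in(0,1)$. For each even $m$ there is a probability measure $Q_m$ with $m$ atoms, all satisfying $cm^{-1/2}\le|\theta|\le Cm^{1/2}$, for which $H^2\le Cm^3\beta^{2m}$.
\end{lemma}
\begin{proof}
Let $y_g$ and $\gamma_g>0$ be the nodes and weights of the $m$-point Gauss rule for $\Nor(0,1)$. The nodes are the zeros of $h_m$. They satisfy $|y_g|\le2\sqrt m$, and $\sum_gy_g^{-2}=m$ because $h_m(y)/h_m(0)=1-my^2/2+\cdots$. Let $Q$ put mass $\gamma_g/W(\varsigma y_g)$ at $\varsigma y_g$. By \eqref{herm}, the matrix of $K_Q-K_{Q_0}$ in the basis $(\varphi_l)$ has entries
$$C_\nu'^2\,\beta^{(l+l')/2}\Big(\sum_g\gamma_gh_l(y_g)h_{l'}(y_g)-\delta_{ll'}\Big),$$
which vanish for $l+l'<2m$.

The Gauss rule never overestimates an even moment, by its error formula. Applying it to \eqref{mehler} gives $\sum_g\gamma_gh_l(y_g)^2\le z^{-l}/(1-z)$, which is at most $e(l+1)$ for $z=l/(l+1)$. So \eqref{hankel} yields
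$$\int\frac{(f_Q-f_0)^2}{f_0}\le C\|K_Q-K_{Q_0}\|_{L^2(\mathbb R^2)}^2\le C\sum_{l+l'\ge2m}(l+1)(l'+1)\beta^{l+l'}\le Cm^3\beta^{2m}.$$
The left side bounds $\|\sqrt{f_Q}-\sqrt{f_0}\|_2^2$. Normalizing $Q$ at most doubles this distance.
\end{proof}

For the lower bounds we work in a fixed dimension $d$, with parameters $\nu_1,\dots,\nu_d\in[0,\bar\nu]$. The objects $Q_0$, $f_0$, $E_\theta$ and the weight in $\|\cdot\|_*$ become products over coordinates.

\begin{lemma}\label{lower}
Let $Q$ be a finitely supported probability measure on $\mathbb R^d$.
\begin{enumerate}
\item[(1)] If all $\nu_i>0$ and $Q$ has fewer than $(m+1)^d$ atoms, then $H\ge c(\beta_1\cdots\beta_d)^m$, where $c$ depends only on $d$ and $\bar\nu$.
\item[(2)] Let $\nu_1\ge c_0>0$. Let $L_1,\dots,L_t$ be linear forms whose coefficients are at most $1/c_0$ in modulus, with those of $\theta_1$ at least $c_0$ in modulus. If $L_1\cdots L_t$ vanishes at all but $m$ atoms of $Q$, then $H\ge c(m+1)^{-t}\beta_1^m$, where $c$ depends only on $d,t,c_0,\bar\nu$.
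\end{enumerate}
\end{lemma}
\begin{proof}
With $v=\sqrt{f_Q}-\sqrt{f_0}$, we have $(f_Q-f_0)/\sqrt{f_0}=2v+v^2/\sqrt{f_0}$. Insert this in \eqref{hankel} and integrate against $\xi(x)\xi(y)$. The first term gives a kernel with $L^2$ norm at most $CH$. For the second, use $|\xi(x)\xi(y)|\le C\|\xi\|_*^2\sqrt{f_0(x+y)}$. If $\hat\xi$ vanishes at all atoms of $Q$, we obtain
\begin{equation}\label{test}
\int\hat\xi^2dQ_0\le C\big(H\|\xi\|_2^2+H^2\|\xi\|_*^2\big).
\end{equation}
For (1), a non-zero such $\xi$ exists in the span of the $(m+1)^d$ products $\varphi_{l_1}\otimes\dots\otimes\varphi_{l_d}$ with all $l_i\le m$. The bounds \eqref{norms} hold for it with $\beta=\beta_1\cdots\beta_d$, by the same proof. Thus $1\le C(H\beta^{-m}+H^2\beta^{-2m})$, which proves (1).

For (2), write $\theta=(\theta_1,z)$. Choose a monic polynomial $F(\theta_1)$ of degree $m$ that vanishes at the $m$ exceptional atoms. Then
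$$F(\theta_1)L_1(\theta)\cdots L_t(\theta)=\sum_{|\alpha|\le t}F_\alpha(\theta_1)z^\alpha,\qquad F_\alpha=b_\alpha\theta_1^{t-|\alpha|}F,$$
vanishes at every atom, with $|b_\alpha|\le C$ and $|b_0|\ge c$.

For a polynomial $T$ of degree at most $l$, we have $\E T'(Z)^2\le l\,\E T(Z)^2$, and integration by parts gives $\E T^2=\E Z^2T^2-2\E ZTT'$. Hence $\E T^2\le C(l+1)\E Z^2T^2$. Applying this at most $t$ times gives
$$\|F_\alpha\|^2\le C(m+1)^t\|F_0\|^2,$$
with norms taken in $L^2(\Nor(0,\varsigma_1^2))$.

By \eqref{herm}, there is $\xi_\alpha$ in the span of $\varphi_0,\dots,\varphi_{m+t}$ with $\hat\xi_\alpha=F_\alpha\sqrt W$. In the other $d-1$ variables put
$$\eta_\alpha(x)=e^{\sum_{i\ge2}(1+\nu_i)x_i^2/2}(-\partial)^\alpha e^{-2\|x\|^2}.$$
Both norms of $\eta_\alpha$ are bounded, and $\hat\eta_\alpha(z)=(\pi/2)^{(d-1)/2}z^\alpha e^{-\|z\|^2/8}$. So $\xi=\sum_\alpha\xi_\alpha\otimes\eta_\alpha$ satisfies \eqref{test}.

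The measure $e^{-\|z\|^2/4}dQ_0(z)$ is a centred, possibly degenerate, Gaussian law times a constant bounded below. Under any such law, the mean square of a polynomial of degree at most $t$ is at least $c$ times its squared value at $0$. This follows by rescaling to the standard Gaussian. Therefore $\int\hat\xi^2dQ_0\ge c\|F_0\|^2$. Now \eqref{norms} and \eqref{test} give $1\le C(m+1)^t(H\beta_1^{-m}+H^2\beta_1^{-2m})$, which proves (2).
\end{proof}

We return to the target $f_0=\Nor(0,\Sigma_0)$ and the candidates in (ii).

\begin{lemma}\label{need}
Let $\Delta=\Sigma_0-\Sigma$, and suppose that $H$ is below a sufficiently small constant.
\begin{enumerate}
\item[(1)] Every unit vector $v$ satisfies $-CH\le v'\Delta v\le CH^{1/G}$.
\item[(2)] If $q=q_0-r$ with $r\ge1$, then $G\ge c\{\log(1/H)\}^r$.
\item[(3)] Consider a sequence of candidates with $q=q_0-1$, $G=O(\log n)$ and $H\le n^{-1/2+o(1)}$. Every subsequence has a further subsequence, and a unit vector $u$, along which at least $(a(u)-o(1))\log n$ of the means are non-zero on the whole support of $\Lambda_0u$. In particular, $N\ge(\tau-o(1))\log n$.
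\end{enumerate}
\end{lemma}
\begin{proof}
(1) Comparing characteristic functions at $v$ gives $e^{-v'\Sigma_0v/2}-2H\le e^{-v'\Sigma v/2}$, and the lower bound follows. If $v'\Delta v>0$, project on $v$, rescale, and apply Lemma~\ref{lower}(1) with $d=1$, $m=G$ and $\nu=v'\Delta v/v'\Sigma_0v$. The upper bound follows because $\beta\ge\nu/2$.

(2) Taking $v$ orthogonal to the columns of $\Lambda_0$ in (1) gives $\psi\le1+CH$. The column space of $\Lambda_0$ contains an $r$-dimensional subspace on which $\Lambda'$ vanishes. On this subspace the quadratic form $\Delta$ is at least $cI$. Project onto it, and choose coordinates in which the component covariance is $I$ and the target covariance is diagonal. All $\nu_i$ are then bounded away from $0$ and $1$. Apply Lemma~\ref{lower}(1) with $m=\lfloor G^{1/r}\rfloor$.

(3) Keep only the first $d=s+\bar q+2$ variables. Along a subsequence, $(\psi,\Lambda,\Delta)\to(\psi_*,\Lambda_*,\Delta_*)$, with $\psi_*\le1$ and $\Delta_*$ positive semidefinite. The rank of $\Delta_*$ is at most 1, since otherwise the argument for (2) gives $G\ge c(\log n)^2$. If $\psi_*<1$, then $\Delta_*$ is positive definite on $\ker\Lambda_*'$, which has dimension at least 2. So $\psi_*=1$, $\Delta_*=bb'$, and $\Lambda_0\Lambda_0'=\Lambda_*\Lambda_*'+bb'$. As $(\Lambda_*,b)$ has $q_0$ columns, it equals $\Lambda_0$ times an orthogonal matrix. Hence $b=\Lambda_0u$ for a unit vector $u$.

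Choose coordinates $\theta=T\mu$ with $T\Sigma T'=I$ and $T\Sigma_0T'=\operatorname{diag}\{1/(1-\nu_i)\}$. The $\nu_i$ are the eigenvalues of $\Sigma_0^{-1}\Delta$, so we may order them to have $\nu_1\to\nu(u)$ and $\nu_i\to0$ for $i\ge2$. Any negative $\nu_i$ is $O(H)$ by (1), and replacing it by $0$ moves the target by $O(H)$.

Since $\Delta\to bb'$, the first column of $T^{-1}$ converges, up to sign, to a non-zero multiple of $b$. Thus Lemma~\ref{lower}(2) applies to the forms $(T^{-1}\theta)_j$ with $b_j\ne0$. If $m$ means are non-zero on the whole support of $b$, it gives $(m+1)^{-s}\beta_1^m\le n^{-1/2+o(1)}$, that is, $m\ge(a(u)-o(1))\log n$. Finally, $N+1\ge(\|b\|_0+1)m$.
\end{proof}

Write $\ell(\vt)=\sum_i\log\{f_\vt(x_i)/f_0(x_i)\}$, and let $\vt_0$ be the true parameter.

\begin{lemma}\label{comp}
For $1\le r\le q_0$ there are non-random candidates $\vt_r$ with $q_0-r$ factors such that $\ell(\vt_r)\to0$ and $R_n(\vt_r)\to0$ in probability, and $N(\vt_r)\le C(\log n)^r$. Moreover, $N(\vt_1)\le(\tau+o(1))\log n$.
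\end{lemma}
\begin{proof}
In Lemma~\ref{upper} we can take $m=\log n/\{2\log(1/\beta)\}+O(\log\log n)$ with $nH^2\to0$.

For $r=1$, let $u$ attain \eqref{tau}, and put $b=\Lambda_0u$, $\Sigma=\Sigma_0-bb'$ and $\nu=\nu(u)$. Then $b'\Sigma^{-1}b=\sigma^2$. Use the means $b\theta/\sigma$ with $\theta\sim Q_m$. After whitening by $\Sigma$, the candidate and the target differ in one coordinate only, where they are the pair in Lemma~\ref{upper}.

For $r\ge2$, take $\sigma=\|\Lambda_0\|$ and write $\Lambda_0=(\Lambda_1,\Lambda_2)$, where $\Lambda_2$ has $r$ columns. Put $M=\Lambda_2O/\sigma$ with $O$ orthogonal. Use $\Sigma=\Lambda_1\Lambda_1'+I$ and the means $M\theta$ with $\theta\sim Q_m^{\otimes r}$. This is the law of $M(\theta+Z)$, with $Z\sim\Nor(0,I_r)$, plus independent $\Nor(0,\Sigma-MM')$ noise. So $H^2$ is at most $r$ times its univariate value. For uniformly random $O$, each mean entry in a non-zero row of $\Lambda_2$ has modulus below $t$ with probability at most $Ct\sqrt m$. Hence we can fix $O$ so that all these moduli exceed $cm^{-r-1/2}$.

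In both cases (ii) holds, and (iii) gives $R_n(\vt_r)\to0$. Finally, $\E|e^{\ell(\vt_r)}-1|\le2\sqrt n\,H\to0$.
\end{proof}

\section{A Uniform Bound on the Likelihood Ratio}\label{B}
Recall that $D(\vt)=G+k+1+\|\Lambda\|_0$. Let $P$ denote integration against $f_0$, and put $\X=[-\log n,\log n]^p$. Then $nP(\X^c)\to0$, so all observations lie in $\X$ with probability tending to 1.

\begin{lemma}\label{LR}
There is a constant $C_1$ such that, with probability tending to 1, every candidate satisfies
$$2\ell(\vt)\le-\tfrac12nH^2+C_1D(\vt)\log(p\log n).$$
\end{lemma}

Inequalities of this form go back to \citet{ws}. We obtain the small complexity term by approximating the root density locally by polynomials in the parameters. The proof uses the random selection argument of \citet{dud} and a symmetrization with a quadratic offset, as in \citet{lrs}. Related covering bounds for polynomial images appear in \citet{zk}.

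\begin{proof}
\emph{Polynomial images.} Let $y:\mathbb R^D\to\mathbb R^n$ be a polynomial map of degree at most $J$, where $J\ge2$. Let $\mathcal Y$ consist of its non-zero values, normalized to unit length. Suppose that $M$ points of $\mathcal Y$ are $\epsilon$-separated, with $\epsilon\le1$. A uniformly random hyperplane through $0$ separates a given pair with probability at least $\epsilon/\pi$. So some
$$m=\max\{D,\lceil2\pi\epsilon^{-1}\log M\rceil\}$$
hyperplanes give the $M$ points distinct sign vectors in $\{\pm1\}^m$. By the theorem of \citet{war}, $m\ge D$ real polynomials of degree at most $J$ in $D$ variables produce at most $(4eJm/D)^D$ such vectors. Therefore $x=M^{1/D}$ satisfies $x\le4eJ(1+2\pi\epsilon^{-1}\log x)$, and $M\le(CJ/\epsilon)^{2D}$.

Let $\varepsilon$ be a vector of independent random signs. Dudley's entropy bound \citep[Theorem 8.1.6]{ver} now gives $\sup_{z\in\mathcal Y}|\varepsilon'z|\le C(\sqrt{D\log J}+t)$ with probability at least $1-Ce^{-t^2}$. Also $\varepsilon'y-\|y\|^2/12\le3(\varepsilon'y/\|y\|)^2$. Hence, for a small absolute constant $c$,
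\begin{equation}\label{offset}
\E\exp\Big[c\sup_\theta\big\{\varepsilon'y(\theta)-\|y(\theta)\|^2/12\big\}\Big]\le J^{CD}.
\end{equation}

\emph{Cells.} Replace each $\pi_g$ by $(1-1/n)\pi_g+1/(nG)$. This lowers $\ell$ by at most 2 and moves the density by at most $\sqrt{2/n}$ in Hellinger distance. It thus suffices to prove the lemma with $-nH^2$ in place of $-nH^2/2$, for candidates with all $\pi_g\ge n^{-2}$.

Fix a pattern, meaning $G$, $q$ and the positions of the non-zero means and loadings. There are at most $(Cp)^D$ patterns with a given $D$. Let $\theta\in\mathbb R^D$ list these entries, $\psi$, and the $\log\pi_g$. For $L$ a sufficiently large fixed power of $p\log n$, every admissible $\theta^*$ lies in $[-L,L]^D$ and has the following property. For $x\in\X$, each $\log\{\pi_g\phi(x\mid\mu_g,\Sigma)\}$ is analytic on the complex polydisc $\|\theta-\theta^*\|_\infty\le1/L$, and stays there within $1/4$ of its value at $\theta^*$. Indeed, $\|\Sigma^{-1}\|$ remains bounded on this polydisc, so the sum of the moduli of the partial derivatives is bounded by a fixed power of $p\log n$.

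It follows that $u_\theta(x)=\{f_\theta(x)/f_{\theta^*}(x)\}^{1/2}$ is analytic on the polydisc, with $|u_\theta-1|\le1/2$. Put $\delta=1/100$. Divide the admissible parameters into at most $(3L^2/\delta)^D$ cells of sup-norm diameter at most $\delta/L$, and choose $\theta^*$ in each. On its cell, Schwarz's lemma along complex lines gives $|u_\theta-1|\le\delta/2$. Cauchy's estimates along these lines show that $u_\theta$ is within $\delta^J$ of its Taylor polynomial of degree $J=\lceil\log n\rceil$.

\emph{One cell.} Put $e_\theta=\sqrt{f_\theta/f_0}-1$, so that $Pe_\theta^2=-2Pe_\theta=H^2$. Then
$$\tfrac14\{2\ell(\theta)+nH^2\}=\sum_i\log\{1+e_\theta(x_i)\}-nP(e_\theta+e_\theta^2/4).$$
We split the right side over three sets. When $\X^c$ contains no observation, it contributes at most $nP(\X^c)\le1$.

On $\X_2=\X\cap\{e_{\theta^*}>1\}$, define $1+\bar e=(1+\delta/2)(1+e_{\theta^*})$, and let $\bar e=0$ elsewhere. On $\X_2$ we have $e_\theta\ge1-\delta$ and $0\le\bar e-e_\theta\le2\delta(1+e_\theta)\le e_\theta^2/4$. The contribution of $\X_2$ is therefore at most
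$$Z_2=\sum_i\log\{1+\bar e(x_i)\}-nP\bar e,\qquad\text{where}\quad \E e^{Z_2}\le1.$$

On $\X_1=\X\setminus\X_2$ we have $-1<e_\theta\le2$, so $\log(1+e_\theta)\le e_\theta-e_\theta^2/6$. Put $v_\theta=e_\theta1_{\X_1}$. Take an independent copy $(x_i')$ of the sample, and let $y_i(\theta)=v_\theta(x_i)-v_\theta(x_i')$. The contribution of $\X_1$ is at most
$$Z_1=\sup_\theta\Big\{\sum_i(v_\theta-v_\theta^2/6)(x_i)-nP(v_\theta+v_\theta^2/6)\Big\}\le\E'\sup_\theta\Big\{\sum_iy_i(\theta)-\|y(\theta)\|^2/12\Big\},$$
where $\E'$ averages over the copy. By symmetry, the $y_i$ may be multiplied by independent random signs. Given both samples, replacing $u_\theta$ by its Taylor polynomial makes $y$ a polynomial map. This changes each $y_i$ by at most $1/n$, and the supremum by at most $C$. Jensen's inequality and \eqref{offset} give $\E e^{cZ_1}\le J^{CD}$.

Apply Markov's inequality to $Z_1$ and $Z_2$, and sum over cells and patterns. For large $C_1$, the total failure probability is at most $o(1)+\sum_{D\ge1}(p\log n)^{-D}$, which tends to $0$.
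\end{proof}

\section{Proof of the Asymptotic Properties}\label{C}
All statements below hold on events whose probability tends to 1. Lemma~\ref{need} is deterministic, so it applies along any sequence of outcomes in these events.

Let $d_0$ be the least $\|\Lambda\|_0$ among matrices with at most $\bar q$ columns and $\Lambda\Lambda'=\Lambda_0\Lambda_0'$. Put $\eta=(C_1+1)\log(p\log n)/\log n$. Choose $\kappa_0<1/2$ so that $p\le n^{\kappa_0}$ implies $\eta\le1/(2q_0+d_0+4)$ for large $n$. We assume $p\le n^{\kappa_0}$ except where stated.

Compare $\hat\vt$ with $\vt_0,\dots,\vt_{q_0}$, using (iii) and Lemmas~\ref{comp} and~\ref{LR}. Writing $\hat H$ for the Hellinger distance at $\hat\vt$, we get
\begin{equation}\label{basic}
\frac{n\hat H^2}{2\log n}+(1-\eta)(\hat N+\hat qp)\le N(\vt_r)+(q_0-r)p+C,\qquad 0\le r\le q_0.
\end{equation}
The case $r=q_0$ gives $n\hat H^2\le C(\log n)^{q_0+1}$. Lemma~\ref{need} then yields
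\begin{equation}\label{price}
\begin{aligned}
\hat G&\ge c(\log n)^r&&\text{if }\hat q=q_0-r<q_0,\\
\hat N&\ge(\tau-o(1))\log n&&\text{if }\hat q=q_0-1.
\end{aligned}
\end{equation}

\subsection{Part a, Below the Threshold}
Here $\eta\to0$, and \eqref{basic} with $r=0$ gives $\hat N+(\hat q-q_0)p\le C\eta p+C$. The right side is both $o(p)$ and $O(\log\log n)$. This excludes $\hat q>q_0$, and with \eqref{price} it excludes $\hat q<q_0$. So $\hat\vt$ belongs to
$$\Theta_n=\{\vt:\ q=q_0,\ N\le C\log\log n,\ nH^2\le C(\log n)^{q_0+1}\}.$$
We shall prove that
\begin{equation}\label{wilks}
\sup_{\Theta_n}2\ell\le q_0p+o(\log n),\qquad \sup_{q=q_0,\,N=0}2\ell\ge q_0p-o(\log n).
\end{equation}
A candidate with $N\ge1$ pays at least $(1-o(1))\log n$ more in penalty than one with $N=0$. Hence \eqref{wilks} forces $\hat N=0$, as required.

For $p\le\sqrt{\log n}$, \eqref{wilks} follows from Lemma~\ref{LR} and $\ell(\vt_0)=0$. Assume $p>\sqrt{\log n}$. As in Appendix~\ref{B}, we may take all $\pi_g\ge n^{-2}$. Write $L$ for a power of $\log n$ and $\zeta$ for $\exp(-c\log n/\log\log n)$. The power and the constant may change from line to line, so factors of $L$ are absorbed by $\zeta$. All bounds are uniform on $\Theta_n$.

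By Lemma~\ref{need}(1), $\|\Sigma-\Sigma_0\|\le\zeta$. Hence $|\psi-1|\le\zeta$ and, after rotating the factors, $\|\Lambda-\Lambda_0\|\le\zeta$. Compare the characteristic functions of variable $j$ at $1/\log n$. This gives $\sum_g\pi_g\{1-\cos(\mu_{gj}/\log n)\}\le\zeta$, and so, by (ii),
\begin{equation}\label{small}
\sum_g\pi_g\|\mu_g\|^2\le\zeta .
\end{equation}

Let $A$ consist of the first $s$ variables and those on which some mean is non-zero. Let $B$ be its complement, so that $|A|=O(\log\log n)$ and $|B|>q_0$. Let $\vt^\circ$ be $\vt$ with the rows $\Lambda_B$ set to zero. Lemma~\ref{LR} gives
\begin{equation}\label{circ}
2\ell(\vt^\circ)\le C(\log\log n)^2.
\end{equation}
Put $\epsilon=\|\Lambda_B\|_F$. The fitted and true laws of $x_B$ are $\Nor(0,\Lambda_B\Lambda_B'+\psi I)$ and $\Nor(0,I)$. They are within distance $H$, so $|\psi-1|+\epsilon^2\le Ln^{-1/2}$.

Let $U$ be the latent factor under $\vt$, and let $m$ and $V$ be its conditional mean and covariance given $x_A$. For $x\in\X$, its conditional law is a Gaussian mixture whose components have bounded covariance and means of norm at most $L$. Expanding to second order in $\Lambda_B$,
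\begin{align*}
2\log\frac{f_\vt(x)}{f_{\vt^\circ}(x)}
&=2\log\E\Big[\exp\big\{(x_B'\Lambda_BU-\tfrac12\|\Lambda_BU\|^2)/\psi\big\}\,\Big|\,x_A\Big]\\
&=\frac2\psi x_B'\Lambda_Bm-\|\Lambda_Bm\|^2+\tr\{\Lambda_BV\Lambda_B'(x_Bx_B'-I)\}+O(Ln^{-1/4}\epsilon^2).
\end{align*}
Here $m=\Lambda_A'\Sigma_{AA}^{-1}(x_A-\bar\mu)$, where $\bar\mu$ is the conditional expectation of the component mean given $x_A$. We have $\|\bar\mu\|\le L$. By \eqref{small} and Jensen's inequality, $\|\bar\mu\|^2$ has mean at most $\zeta$ under $f_\vt$, and hence at most $\zeta+LH$ under $f_0$. Therefore
$$P\|m/\psi-m_0\|^2\le\zeta,\qquad\text{where}\quad m_0(x)=\Lambda_0'\Sigma_0^{-1}x .$$

Condition on all observations lying in $\X$. Because $\X$ is a product set, $x_B$ remains independent of $x_A$, with mean zero and covariance $(1+O(1/n))I$. Consider the entries of $x_B(m/\psi-m_0)'$, $mm'$ and $V\otimes(x_Bx_B'-I)$. On $\X$ they are bounded by $L$ and are $L$-Lipschitz in the coordinates $\theta$ of Appendix~\ref{B}. A net of mesh $n^{-2}$, over all patterns, has at most $e^L$ points. By Bernstein's inequality, simultaneously for all these entries $h$, the sum $\sum_ih(x_i)$ is within $L(\sqrt{nPh^2}+1)$ of its mean.

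Summing the expansion over the observations now gives
\begin{equation}\label{lan}
2\ell(\vt)-2\ell(\vt^\circ)=2\tr(\Lambda_B'Y_B)-n\tr(\Lambda_BM\Lambda_B')+O\{\zeta(1+n\epsilon^2)\}.
\end{equation}
Here $M=\Lambda_0'\Sigma_0^{-1}\Lambda_0$ is fixed and positive definite, and $Y$ has rows $\sum_ix_{ij}m_0(x_i)'$ for $j>s$. Without the conditioning, and given the first $s$ variables, these rows are independent centred Gaussians with covariance $n(M+o(1))$. Hence $T=\tr(YM^{-1}Y')/n=(1+o(1))q_0p$.

The right side of \eqref{lan} is at most $(1+o(1))T+o(1)$. Together with \eqref{circ}, this proves the first bound in \eqref{wilks}. For the second, take $\vt^\circ=\vt_0$ and $\Lambda_B=YM^{-1}/n$. This candidate has $N=0$ and $nH^2=O(p)$, so it lies in $\Theta_n$, and \eqref{lan} gives $2\ell=T+o(1)$.

\subsection{Part a, Above the Threshold}
If $\hat G=1$, then $\hat q\ge q_0$ by \eqref{price}. So \eqref{basic} with $r=1$ gives $(1-q_0\eta)p\le(\tau+o(1))\log n$. As $q_0\eta\le1/2$, this forces $p=O(\log n)$. Then $\eta\to0$ and $p\le(\tau+o(1))\log n$, contrary to assumption.

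It remains to treat $n^{\kappa_0}<p\le n$. Let $S=n^{-1}\sum_ix_ix_i'$ and $\Omega=\Sigma^{-1}-\Sigma_0^{-1}$. For a candidate with $G=1$, the bounds in (ii) and the strong concavity of $\log\det$ give
$$2\ell\le n\big[-c\|\Omega\|_F^2+|\tr\Omega(S-\Sigma_0)|\big]+n\big[2\mu_1'\Sigma^{-1}\bar x-\mu_1'\Sigma^{-1}\mu_1\big].$$
Write $\Omega=tI+\Omega_1$, where $t=1/\psi-1$ and $\Omega_1$ has rank at most $2\bar q$. Then $\sqrt p\,|t|+\|\Omega_1\|\le C\|\Omega\|_F$. Both $\tr(S-\Sigma_0)$ and $\|S-\Sigma_0\|$ are $O_P(\sqrt{p/n})$, and $n\|\bar x\|^2=O_P(p)$. Hence $2\ell\le O_P(p)$, whereas the penalty for $q\ge1$ is at least $(1-o(1))p\log n$.

For $q=0$, the matrix $\Omega_1=I-\Sigma_0^{-1}$ has a fixed non-zero block and is zero elsewhere. So $\|\Omega\|_F\ge c$, the trace is $O_P(n^{-1/2})\|\Omega\|_F$, and the first term above is at most $-cn$. The second term, less the charge for the non-zero means, is at most $\sum_j(M_0n\bar x_j^2-\log n+1)_+=o_P(n)$.

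In both cases the candidate loses to $\vt_{q_0}$, whose total penalty is $O((\log n)^{q_0+1})$. This completes Part a.

\subsection{Parts b and c}
In Part b we have $\eta\to0$ and $\eta(q_0-1)p=o(\log n)$. So \eqref{basic} with $r=1$ gives
$$\hat N+(\hat q-q_0+1)p\le(\tau+o(1))\log n .$$
This excludes $\hat q\ge q_0$. If $q_0\ge2$, then $p=o((\log n)^2)$, and \eqref{price} excludes $\hat q\le q_0-2$. Hence $\hat q=q_0-1$ and $\hat N=(\tau+o(1))\log n$. Along a subsequence given by Lemma~\ref{need}(3),
$$\hat G\ge(a(u)-o(1))\log n,\qquad \hat N+1\ge\hat G+\|\Lambda_0u\|_0(a(u)-o(1))\log n.$$
By \eqref{tau}, $u$ must be a minimizer and $\hat G/\log n\to a(u)$. For $q_0=1$ we have $1/\nu(u)=1+\|\Lambda_0\|^{-2}$. This proves Part b.

In Part c we have $(\log n)^r=o(p)$. If $r<q_0$, we also have $p=o((\log n)^{r+1})$ and $\eta p=(\log n)^{\alpha-1+o(1)}=o((\log n)^r)$. Whether or not $r=q_0$, \eqref{basic} therefore gives
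$$\hat N+(\hat q-q_0+r)p\le C(\log n)^r .$$
This excludes $\hat q>q_0-r$, and with \eqref{price} it excludes $\hat q<q_0-r$. The same two inequalities then give the upper and lower bounds on $\hat G$.

\subsection{Part d}
The ordinary BIC counts $G-1+Gp+pq-q(q-1)/2+1$ parameters, which is at least $D-C$. Comparing its maximizer with $\vt_0$ and using Lemma~\ref{LR} gives
$$\frac{nH^2}{2\log n}+(1-\eta)(G+q)p\le(1+q_0)p+C.$$
By the choice of $\kappa_0$, we get $G+q\le1+q_0$ and $H\to0$. Since $G$ is bounded, Lemma~\ref{need}(2) gives $q\ge q_0$. Thus $(G,q)=(1,q_0)$.

For the criterion that uses $D$, compare its maximizer with a sparsest factorization of the truth. This gives
$$\frac{nH^2}{2\log n}+(1-\eta)D\le d_0+2+o(1),$$
so $D\le d_0+2$ and $H\to0$. By Lemma~\ref{need}(1), $\|\Sigma-\Sigma_0\|\to0$, and hence $\psi\to1$. Any limit of the first $s$ rows of $\Lambda$, padded with zero rows, is then a factorization of $\Lambda_0\Lambda_0'$. So $\|\Lambda\|_0\ge d_0$ for large $n$. It follows that $G+k\le1$, and the proof is complete. \qed

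\end{document}
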